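# A Majorizing Measure Theorem for Satisficing in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to optimal can an agent get in $T$ noisy trials when rewards have a Gaussian process prior? We answer this question for every kernel and every $T$, in the worst case over subsets of the actions and over priors whose covariance is dominated by the kernel. The bounds match up to powers of $\log T$ and an additive $2/\sqrt T$, with no loss depending on the dimension or the number of actions. The answer is Talagrand's generic chaining functional, with the diameter of each cell capped by the square root of its information gain per period. It is attained by a form of Thompson sampling that satisfices by committing to smaller and smaller sets of actions. When the available actions change over time, such commitment is impossible. Optimal regret is then given by the same functional with information gain pooled across cells, and ordinary Thompson sampling attains it. The two answers can differ by a polynomial factor in the dimension.

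## 1 Introduction

An agent with limited time must decide what to leave unlearned. Russo and Van Roy [1] formalized this through satisficing actions, and bounded regret by combining the number of bits needed to identify such an action with a price per bit. They asked how the target of learning should be chosen and what the limits of satisficing are. For linear bandits they obtained upper bounds in which every bit has the same price, proportional to the dimension. The next example shows why a uniform price cannot give the answer.

**Example 1 (Categories with their own features).** There are $p$ product categories. An action selects a category $i$ and a design $x\in\{\pm p^{-1/2}\}^p$, and has mean reward $\langle x,\theta_i\rangle$. The parameter $(\theta_1,\dots,\theta_p)$ has a Gaussian prior, with arbitrary mean and with covariance at most the identity. The dimension is $p^2$ and an action has about $p$ bits. Standard bounds therefore promise a $D$-optimal action after about $p^3/D^2$ periods.

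In fact about $p^2/D^2$ periods suffice. After that much exploration, the agent may still be unable to name a good design in any category. But the *value* of the best design in a category is concentrated under the posterior, so it can already name a good category. It settles for that category and learns the remaining $p$ bits in dimension $p$.

In the example, the price of a bit falls as the agent narrows its search. We show that this effect determines the achievable performance on every action set.

### 1.1 Our Contributions

Theorem 1 characterizes the smallest expected shortfall achievable in $T$ periods. The upper bound is attained by *committing Thompson sampling*. The lower bound applies to all adaptive policies and makes no assumption of smoothness, symmetry or spectral decay.

Theorem 2 characterizes optimal Bayesian regret when the set of available actions may change. Together, the two theorems give a new bound on discounted regret in the Gaussian linear bandit of [1]. In Example 1 it improves the dependence on the dimension $d$ from $d^{3/4}$ to $d^{5/8}$.

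Both theorems take a worst case over subsets of actions and dominated priors. The familiar guarantees based on dimension, cardinality, covering numbers or information gain remain valid when actions are deleted or the prior covariance is reduced. Our bounds are essentially the smallest possible ones with this property.

### 1.2 Alternative approaches

Upper confidence bounds [2] and Thompson sampling [3] have per-period Bayesian regret $\tilde O\big(\sqrt{\gamma_T\log|\mathcal X|/T}\big)$, where $\gamma_T$ is the maximal information gain on the action set $\mathcal X$. Contal and Vayatis [4] use generic chaining to refine the union bound. The information-theoretic analysis of [5] has been refined through quantization [6] and chaining [7], and Arumugam and Van Roy [8] compute rate-distortion targets numerically. These works do not give matching lower bounds for a general kernel.

Scarlett [9] proves Bayesian lower bounds for smooth one-dimensional processes. Ma and Scarlett [10] prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits, and our Lemma 6 is a Bayesian counterpart. Information gain alone gives the right rate when $\log|\mathcal X|$ is negligible. Our main concern is the case in which it is not.

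In the frequentist setting, experimental design gives bounds in terms of Gaussian width [11, 12]. The closest work is that of Maiti, Xu and Jamieson [13]. They show that Gaussian width characterizes non-adaptive sampling, and that adaptive sampling is polynomially better on a union of orthogonal Euclidean balls. Example 1 is modeled on their construction. Their algorithm estimates the Euclidean norm of each block. Ours uses concentration of the posterior, and so applies to sets of any shape.

## 2 Problem Formulation

Fix a finite set $\mathcal X$ in the unit ball of $\mathbb R^d$ and a horizon $T\ge1$. A prior is *dominated* if $\theta\sim N(\mu,\Sigma)$ with $\Sigma\preceq I$. In period $t=0,1,\dots$ the agent sees a nonempty *menu* $\mathcal A_t\subset\mathcal X$, selects $A_t\in\mathcal A_t$, and observes
$$Y_t=\langle A_t,\theta\rangle+W_t,$$
where the $W_t$ are independent standard normals. The agent knows the prior and the rule that generates menus.

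Every kernel on a finite set with diagonal at most one is the Gram matrix of such vectors. No constant below depends on $d$ or $|\mathcal X|$, so the results apply uniformly to all finite subsets of an infinite domain.

With a **fixed menu** $\mathcal A$, the agent recommends $\hat A\in\mathcal A$ after at most $T$ periods. The optimal worst-case shortfall is
$$\mathsf S_T=\sup_{\mathcal A,\ \text{prior}}\ \inf_{\psi}\ \mathbb E^\psi\Big[\max_{a\in\mathcal A}\langle a-\hat A,\theta\rangle\Big].$$
With **changing menus**, $\mathcal A_t$ may be any function of the history and of exogenous randomness. The optimal worst-case regret per period is
$$\mathsf R_T=\sup_{\text{menu rule, prior}}\ \inf_\psi\ \frac1T\sum_{t<T}\mathbb E^\psi\Big[\max_{a\in\mathcal A_t}\langle a-A_t,\theta\rangle\Big].$$
Both suprema range over dominated priors, and $\psi$ ranges over all policies. Recommending the action of a uniformly random period shows that $\mathsf R_T\ge\mathsf S_T$.

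### Additional Notation

The posterior before period $t$ is $N(\mu_t,\Sigma_t)$, where $\Sigma_t\preceq(I+\sum_{s<t}A_sA_s^\top)^{-1}$. We write $\mathbb E_t$ for expectation given the history and the current menu. *Thompson sampling* on a set of actions draws $A_t$ from the posterior law of the best action $A^*$ in that set. Ties are broken by a fixed rule.

We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and $g$ for a standard Gaussian vector. The Gaussian width of $S$ is $w(S)=\mathbb E\max_{a\in S}\langle a,g\rangle$. By Jensen's inequality, replacing $g$ by a centered Gaussian vector with covariance $\preceq I$ cannot increase this expectation.

The letters $c,C$ denote positive absolute constants. We set $L=L_0\log(eT)$, where the absolute constant $L_0$ is chosen last and is sufficiently large.

A sequence $(\mathcal P_j)_{j\ge0}$ of partitions of $S$ is *admissible* if $\mathcal P_0=\{S\}$, each partition refines the previous one, and $|\mathcal P_j|\le2^{2^j}$. The cell containing $a$ is $\mathcal P_j(a)$. Talagrand's functional is
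$$\mathsf G_0(S)=\min_{(\mathcal P_j)}\max_{a\in S}\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal P_j(a).$$

**Fact 1** (majorizing measure theorem and Sudakov's inequality [14]). We have $c\,\mathsf G_0(S)\le w(S)\le C\,\mathsf G_0(S)$. If $S$ contains $N$ points at mutual distance at least $\eta$, then $w(S)\ge c\eta\sqrt{\log N}$.

**Fact 2** (transportation inequality [15]). For any law $\nu$ on $\mathbb R^d$, there is a coupling of $g'\sim\nu$ with $g$ such that $\mathbb E|g'-g|^2\le2D(\nu\,\|\,N(0,I))$.

**Fact 3** (restricted invertibility [16]). A nonzero matrix $B$ with $N$ columns has $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns whose Gram matrix is $\succeq\frac{\|B\|_F^2}{4N}I$.

## 3 Satisficing by Commitment

Suppose the agent draws one Thompson sample and discards every action outside the cell that contains it. This may well discard the optimal action. Nevertheless, little value is lost once plausible optima have small posterior variance.

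**Lemma 1 (Cost of commitment).** *Let $\theta\sim N(\mu,\Sigma)$, let $A^*$ be optimal in $\mathcal A$, and let $\chi$ be the cell of $A^*$ in a given partition. If $\chi'$ has the law of $\chi$ and is independent of $\theta$, then*
$$\mathbb E\Big[\max_{a\in\mathcal A}\langle a,\theta\rangle-\max_{a\in\mathcal A\cap\chi'}\langle a,\theta\rangle\Big]\le\sqrt{2\,I(\theta;\chi)\;\mathbb E|A^*-\mathbb EA^*|_\Sigma^2}.$$

*Proof.* Write $\theta=\mu+\Sigma^{1/2}g$. For a cell $S$ of positive probability, the law of $g$ given $\chi=S$ has divergence $\log(1/\mathbb P(\chi=S))$ from $N(0,I)$.

Draw $\chi'$, and given $\chi'=S$, draw $(g',g)$ from the coupling that Fact 2 provides for this law. Then $g$ is standard Gaussian and independent of $\chi'$. The vector $g'$ is also standard Gaussian, and
$$\mathbb E|g'-g|^2\le2H(\chi)=2I(\theta;\chi).$$
The optimal action $A'$ for $\theta'=\mu+\Sigma^{1/2}g'$ lies in $\chi'$. The left side of the claim is therefore at most
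$$\mathbb E\langle A',\theta'\rangle-\mathbb E\langle A',\theta\rangle=\mathbb E\big\langle A'-\mathbb EA',\,\Sigma^{1/2}(g'-g)\big\rangle.$$
Apply the Cauchy–Schwarz inequality. ∎

**Committing Thompson sampling** takes nested partitions $\{\mathcal X\}=\mathcal Q_0,\mathcal Q_1,\dots,\mathcal Q_K$ as input. It sets $n=\lceil T/K\rceil$ and $\mathcal A^0=\mathcal A$. Stage $i=0,\dots,K-1$ proceeds as follows.

1. Draw $\tau$ uniformly from $\{0,\dots,n-1\}$, and run Thompson sampling on $\mathcal A^i$ for $\tau$ periods.
2. Draw one more Thompson sample $A'$ from $\mathcal A^i$, without playing it.
3. Set $\mathcal A^{i+1}=\mathcal A^i\cap\mathcal Q_{i+1}(A')$.

It then recommends the action in $\mathcal A^K$ with the largest posterior mean. At most $K(n-1)\le T$ periods are used.

## 4 A General Characterization

### 4.1 Two Chaining Functionals

For a finite set $Z$ of vectors, define
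$$\gamma(Z)=\max_{\pi}\ \log\det\Big(I+T\sum_{z\in Z}\pi(z)zz^\top\Big),$$
where $\pi$ ranges over distributions on $Z$. This is twice the maximal information gain from $T$ observations, with fractional allocations allowed. It is monotone in $Z$, and
$$\log\big(1+T\max_Z|z|^2\big)\le\gamma(Z)\le T\max_Z|z|^2.\tag{1}$$

For a set $S\subset\mathcal X$ and a partition $\mathcal P$ of $\mathcal X$, let
$$\delta(S)=\min\Big\{\operatorname{diam}S,\ \sqrt{\gamma(S)/T}\Big\},\qquad\Delta\mathcal P=\{a-a':a,a'\text{ lie in the same cell of }\mathcal P\}.$$
Minimizing over admissible sequences of partitions of $\mathcal X$, define
$$\mathsf G_T=\min_{(\mathcal P_j)}\max_{a}\sum_{j\ge0}2^{j/2}\,\delta(\mathcal P_j(a)),$$
$$\mathsf G_T^+=\min_{(\mathcal P_j)}\max_{a}\sum_{j\ge0}2^{j/2}\min\Big\{\operatorname{diam}\mathcal P_j(a),\ \sqrt{\gamma(\Delta\mathcal P_j)/T}\Big\}.$$
The first functional charges for learning within one cell. The second charges for learning within all cells at once.

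### 4.2 Main Theorems

**Theorem 1 (Fixed menus).** *For every $\mathcal X$ and $T$,*
$$L^{-10}\,\mathsf G_T-\frac2{\sqrt T}\ \le\ \mathsf S_T\ \le\ C\log^{3/2}(eT)\,\mathsf G_T.$$
*The upper bound is attained by committing Thompson sampling, with partitions that depend only on $\mathcal X$ and $T$.*

**Theorem 2 (Changing menus).** *For every $\mathcal X$ and $T$,*
$$L^{-10}\,\mathsf G^+_T-\frac2{\sqrt T}\ \le\ \mathsf R_T\ \le\ C\log^{3/2}(eT)\,\mathsf G^+_T.$$
*The upper bound is attained by Thompson sampling.*

If $\operatorname{diam}\mathcal X\ge1$, the additive terms can be dropped at the cost of a constant factor, because then $\mathsf S_T\ge c/\sqrt T$. To see this, take a menu of two actions at distance at least one. Let $\theta=T^{-1/2}\xi u$, where $u$ is the unit vector along their difference and $\xi\sim N(0,1)$. The posterior variance of $\xi$ stays at least $1/2$, so its posterior mean has second moment at most $1/2$. The shortfall is then at least $(\sqrt{2/\pi}-\sqrt{1/2})/(2\sqrt T)$.

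We prove the upper bounds now and the lower bounds in Section 7.

### 4.3 Proofs of the Upper Bounds

The next lemma collects properties of optimal designs and is proved in Appendix A. Part (a) is the Kiefer–Wolfowitz argument [17]. Parts (c) and (d) are needed only for the lower bounds.

**Lemma 2.** *Let $Z$ be a finite set of vectors of norm at most $2$, and let $\gamma=\gamma(Z)$. Let $M=I+T\sum\pi(z)zz^\top$ for a maximizing $\pi$.*

*(a) For all $z\in Z$, $\ T|z|_{M^{-1}}^2\le\operatorname{tr}(I-M^{-1})\le\gamma\le3\log(eT)\operatorname{tr}(I-M^{-1})$.*

*(b) All of $Z$ lies within distance $\sqrt{2\gamma/T}$ of a subspace of dimension at most $2\gamma$.*

*Suppose now that $\gamma>0$. Call $F=\sqrt{T/\gamma}\,M^{-1/2}$ the* whitening *of $Z$, so that $|Fz|\le1$ on $Z$. Let $Z'\subset Z$ be nonempty.*

*(c) If $0\preceq Q\preceq I$, $\operatorname{tr}Q\le q\gamma/4$, and $|Fz|_Q^2\ge q$ on $Z'$, then $\gamma(Z')\le(1-q/4)\gamma$.*

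*(d) If $FZ'$ lies within distance $2/L$ of a subspace of dimension at most $\gamma/L^3$, then $\gamma(Z')\le(1-1/L)\gamma$.*

An admissible sequence may have many levels, but only logarithmically many are needed. Put $\epsilon_i=2^{1-i}$ and $K=\lceil\log_2(4\sqrt T)\rceil$, so that $1/16<T\epsilon_K^2\le1/4$.

**Lemma 3.** *Let $G$ be $\mathsf G_T$ or $\mathsf G_T^+$. There are nested partitions $\{\mathcal X\}=\mathcal Q_0,\dots,\mathcal Q_K$ with $\log|\mathcal Q_i|\le2G^2/\epsilon_i^2$ and with $w(S)\le CG$ for all $S\in\mathcal Q_K$. In the first case, $\delta(S)\le\epsilon_i$ for all $S\in\mathcal Q_i$. In the second, $\gamma(\Delta\mathcal Q_i)\le T\epsilon_i^2$.*

*Proof.* Take an optimal admissible sequence. In the first case, let $\mathcal Q_i(a)=\mathcal P_j(a)$ for the least $j$ with $\delta(\mathcal P_j(a))\le\epsilon_i$. In the second, let $\mathcal Q_i=\mathcal P_j$ for the least $j$ with $\gamma(\Delta\mathcal P_j)\le T\epsilon_i^2$.

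If such a $j$ is positive, then level $j-1$ contributes more than $2^{(j-1)/2}\epsilon_i$ to the sum for some action. In the second case this uses (1), which gives a cell of $\mathcal P_{j-1}$ with diameter above $\epsilon_i$. Hence $2^j\le2G^2/\epsilon_i^2$. The partition $\mathcal Q_i$ is refined by $\mathcal P_j$ for the largest $j$ used, which bounds its size.

Let $S\in\mathcal Q_K$, and let $S'\subset S$ have diameter $D$. By (1), $\log(1+TD^2/4)$ is a lower bound on $\gamma(S')$. It is also a lower bound on $\gamma(\Delta\mathcal P)$ whenever $S'$ lies in one cell of $\mathcal P$. Taking $S'=S$ shows that $T\operatorname{diam}(S)^2\le2$. Thus $\log(1+TD^2/4)\ge TD^2/9$ for every $S'\subset S$.

Applying this to $S'=\mathcal P_j(a)\cap S$ gives $\mathsf G_0(S)\le3G$. Fact 1 completes the proof. ∎

**Proof of the upper bound in Theorem 1.** Use the partitions of Lemma 3. Condition on the start of stage $i$, and imagine that the stage is run for $n$ full periods. Since $x\le2\log(1+x)$ on $[0,1]$, the usual determinant identity [2] gives
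$$\sum_t|A_t|^2_{\Sigma_t}\le2\log\det\Big(I+\sum_tA_tA_t^\top\Big)\le2\gamma(\mathcal A^i),$$
with both sums taken over these $n$ periods.

Given the history, $A_t$ has the law of the best action $A^*$ in $\mathcal A^i$. At the uniformly random commitment time, $\mathbb E_t|A^*-\mathbb E_tA^*|^2_{\Sigma_t}$ therefore has mean at most $2\gamma(\mathcal A^i)/n$. It is also at most $\operatorname{diam}(\mathcal A^i)^2$. So its mean is at most $2K\delta(\mathcal A^i)^2\le2K\epsilon_i^2$.

By Lemma 1 and Jensen's inequality, passing from $\mathcal A^i$ to $\mathcal A^{i+1}$ lowers the expected optimal reward by at most
$$\sqrt{2\log|\mathcal Q_{i+1}|\cdot2K\epsilon_i^2}\le\sqrt{32K}\,\mathsf G_T.$$
The final recommendation loses at most $w(\mathcal A^K)\le C\mathsf G_T$ in conditional expectation against the best action in $\mathcal A^K$. The total loss is at most $CK^{3/2}\mathsf G_T$. ∎

**Proof of the upper bound in Theorem 2.** We chain conditional means of the optimal action, in the spirit of [7, 18]. Let $G=\mathsf G_T^+$ and use the partitions of Lemma 3. In period $t$, let $A^*$ be optimal in $\mathcal A_t$, and put
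$$\bar a_i=\mathbb E_t[A^*\mid\mathcal Q_i(A^*)],\qquad v_{t,i}=\bar a_{i+1}-\bar a_i.$$
The conditional regret of Thompson sampling is
$$\mathbb E_t\langle A^*-\bar a_0,\theta-\mu_t\rangle=\sum_{i<K}\mathbb E_t\langle v_{t,i},\theta-\mu_t\rangle+\mathbb E_t\langle A^*-\bar a_K,\theta-\mu_t\rangle.\tag{2}$$

Consider the last term. Cells $S\in\mathcal Q_K$ have diameter at most $T^{-1/2}$ by (1). For fixed $\bar a\in\operatorname{conv}S$, the variable $\max_{a\in S}\langle a-\bar a,\theta-\mu_t\rangle$ has mean at most $CG$. By Gaussian concentration, it is sub-Gaussian about its mean with variance proxy $1/T$. Maximizing over cells bounds the last term of (2) by $CG+\sqrt{2\log|\mathcal Q_K|/T}\le C'G$.

Given the history and the menu, $v=v_{t,i}$ takes at most $|\mathcal Q_{i+1}|$ values. Bounding a maximum by a sum of exponentials gives
$$\mathbb E_t\big[\lambda\langle v,\theta-\mu_t\rangle-\lambda^2|v|^2_{\Sigma_t}/2\big]\le\log|\mathcal Q_{i+1}|.$$
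Optimizing over $\lambda>0$,
$$\mathbb E_t\langle v_{t,i},\theta-\mu_t\rangle\le\sqrt{2\log|\mathcal Q_{i+1}|\ \mathbb E_t|v_{t,i}|^2_{\Sigma_t}}.\tag{3}$$

It remains to sum these variances. Since $v_{t,i}\in\operatorname{conv}\Delta\mathcal Q_i$, Lemma 2(b) places it within $\sqrt2\,\epsilon_i$ of a fixed subspace of dimension $k\le2T\epsilon_i^2$. If $k=0$, then $|v_{t,i}|^2_{\Sigma_t}\le2\epsilon_i^2$. Otherwise let the columns of $B$ be an orthonormal basis of the subspace, and define
$$H_t=\Sigma_tB(B^\top\Sigma_tB+I/T)^{-1}B^\top\Sigma_t,\qquad\Phi_t=\log\det(I+TB^\top\Sigma_tB).$$

The matrix $\Sigma_t-H_t$ is the covariance that would remain after observing $B^\top\theta$ with noise covariance $I/T$. Thus $0\preceq\Sigma_t-H_t\preceq I$ and $B^\top(\Sigma_t-H_t)B\preceq I/T$. Split $v_{t,i}$, which has norm at most $2$, into its components along and orthogonal to the subspace. This gives
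$$|v_{t,i}|^2_{\Sigma_t-H_t}\le8/T+4\epsilon_i^2\le20\epsilon_i^2.$$

Next, $\Sigma_t-\Sigma_{t+1}\succeq\frac12\Sigma_tA_tA_t^\top\Sigma_t$. Concavity of $\log\det$ then gives $\Phi_t-\Phi_{t+1}\ge\frac12|A_t|^2_{H_t}$. By orthogonality of martingale differences,
$$\mathbb E_t|v_{t,i}|^2_{H_t}\le\mathbb E_t|A^*|^2_{H_t}=\mathbb E_t|A_t|^2_{H_t}.$$
Since $0\le\Phi_t\le k\log(1+T)$, in either case we obtain
$$\sum_{t<T}\mathbb E|v_{t,i}|^2_{\Sigma_t}\le CT\epsilon_i^2\log(eT).$$
By (3) and Cauchy–Schwarz, each of the $K$ levels in (2) contributes at most $CTG\sqrt{\log(eT)}$ to total regret. ∎

## 5 Connections With Rate Distortion Theory

A partition is a code for actions. Its rate is the logarithm of its size. Our results suggest measuring its distortion by the information gain it leaves behind. This leads to two rate-distortion functions:
$$\mathcal R(k)=\min\Big\{\log|\mathcal P|:\max_{S\in\mathcal P}\gamma(S)\le k\Big\},\qquad\mathcal R^+(k)=\min\{\log|\mathcal P|:\gamma(\Delta\mathcal P)\le k\}.$$
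Both vanish for $k\ge4T$.

By Lemma 2(b), a code of the first kind places each cell near its own low-dimensional subspace, as in nonlinear Kolmogorov widths [19]. A code of the second kind places all cells near translates of a single subspace. In contrast to the codes of [1], a codeword need not identify a good action. It only has to identify an easier learning problem.

Put $k_*=L^4$, and let
$$E=\sup_{k\ge k_*}\sqrt{k\mathcal R(k)/T},\qquad w_*=\max\big\{w(S):S\subset\mathcal X,\ \operatorname{diam}S\le4L^2/\sqrt T\big\}.$$
Define $E^+$ in the same way from $\mathcal R^+$. The following lemma reduces the lower bounds to a single scale.

**Lemma 4.** *We have $\mathsf G_T\le C\max\{LE,\ w_*,\ L^5/\sqrt T\}$. The same holds for $\mathsf G_T^+$ with $E^+$ in place of $E$.*

*Proof.* The two cases have the same proof. Let $J\ge0$ be least with $4^Jk_*\ge4T$, and set $k_i=4^{J-i}k_*$. Let $\mathcal Q_i$ be the common refinement of optimal partitions for $k_0,\dots,k_i$. Then $\mathcal Q_0=\{\mathcal X\}$ and $\log|\mathcal Q_i|\le2TE^2/k_i$.

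By Lemma 2(b), each cell of $\mathcal Q_J$ is within $\sqrt{2k_*/T}$ of an affine subspace of dimension at most $2k_*$. Cover its projection onto that subspace by at most $(3\sqrt T)^{2k_*}$ balls of radius $T^{-1/2}$. This gives a refinement $\mathcal Q_{J+1}$ with cells of diameter at most $4L^2/\sqrt T$, and with $\log|\mathcal Q_{J+1}|\le2TE^2/k_*+L^5$.

For $j\ge1$, let $i(j)$ be the largest $i$ with $|\mathcal Q_i|\le2^{2^{j-1}}$. If $i(j)\le J$, put $\mathcal P_j=\mathcal Q_{i(j)}$. Otherwise split each $S\in\mathcal Q_{J+1}$ by level $j-1$ of an optimal sequence for $\mathsf G_0(S)$. With $\mathcal P_0=\{\mathcal X\}$, this sequence is admissible. Its levels contribute as follows.

- The levels with $i(j)=i\le J$ have $2^j\le C\log|\mathcal Q_{i+1}|$, so together they contribute at most $C\sqrt{k_i\log|\mathcal Q_{i+1}|/T}$. This is at most $CE$ for $i<J$, and at most $C(E+L^5/\sqrt T)$ for $i=J$.
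- The levels with $i(j)=J+1$ contribute at most $Cw_*$, by Fact 1.
- Level $0$ contributes at most $\sqrt{k/T}$, where $k$ is the distortion of the trivial partition. Either $k\le2k_*$, or $\mathcal R(k/2)\ge\log2$ and hence $\sqrt{k/T}\le CE$.

Summing and using $J\le L$ proves the lemma. ∎

## 6 Application to Discounted Regret

For a fixed menu, the objective in [1] is
$$\mathbb E\sum_{t\ge0}\alpha^t\max_{a\in\mathcal A}\langle a-A_t,\theta\rangle.$$
Let $\operatorname{Regret}^*(\alpha)$ be its optimal value, in the worst case over menus and dominated priors.

**Corollary 1.** *For $\alpha\in[1/2,1)$ and $T=\lceil1/(1-\alpha)\rceil$,*
$$\frac{T\,\mathsf S_T}{4}\le\operatorname{Regret}^*(\alpha)\le C\inf_{n\ge1}\ \log^{3/2}(en)\Big(n\,\mathsf G_n^++\frac{\mathsf G_n}{1-\alpha}\Big).$$

*Proof.* For the lower bound, note that $\alpha^t\ge1/4$ for $t<T$, and recommend the action of a uniformly random period.

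For the upper bound, run committing Thompson sampling with horizon $n$, and then play $\hat A$ forever. This is Thompson sampling with a shrinking menu that equals $\{\hat A\}$ from period $n$ on. Theorem 2 bounds its total regret against the best action in the current menu. Every such menu contains $\hat A$, so the remaining loss in each period is at most the shortfall of $\hat A$. Theorem 1 bounds that shortfall. ∎

When $\mathsf G_T$ and $\mathsf G^+_T$ agree up to logarithms and $\operatorname{diam}\mathcal X\ge1$, the choice $n=T$ determines discounted regret up to logarithms. When they differ, an earlier commitment can give a better bound.

**Example 1, continued.** Use the trivial partition, then the partition into categories, then singletons, switching as soon as admissibility allows. The whole set spans $p^2$ dimensions and a category spans $p$. Hence
$$\mathsf G_T=\tilde O\big(p/\sqrt T\big),\qquad\mathsf G_T^+=\tilde O\big(p^{3/2}/\sqrt T\big).$$

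Both rates are sharp for $T\ge p^2$. Let each menu be a category drawn uniformly from the first $m$ categories, and take $\theta\sim N(0,\sigma^2I)$ with $\sigma^2=mp/(4T)$. The best available action earns $\sigma\sqrt{2p/\pi}$ on average. Each observation lowers $\operatorname{tr}\Sigma_t$ by at most $\sigma^4$, so $\mathbb E|\mu_t|^2\le T\sigma^4$. Any action or recommendation therefore earns at most $\sqrt{T\sigma^4/m}=\sigma\sqrt p/2$ on average. The choice $m=1$ gives $\mathsf S_T\ge cp/\sqrt T$, and $m=p$ gives $\mathsf R_T\ge cp^{3/2}/\sqrt T$.

Thus, with $d=p^2$, any guarantee that also covers changing menus is too large for a fixed menu by a factor of about $d^{1/4}$. For $1/(1-\alpha)\ge\sqrt p$, taking $n=\lceil p^{-1/2}/(1-\alpha)\rceil$ in Corollary 1 gives discounted regret
$$\tilde O\big(d^{5/8}/\sqrt{1-\alpha}\big).$$
Pricing all $\log|\mathcal X|$ nats at $d$ each gives $\tilde O(d^{3/4}/\sqrt{1-\alpha})$.

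## 7 Proofs of the Lower Bounds

By Lemma 4 there are three obstacles to consider: width at a scale too fine to observe, information gain without much entropy, and a large rate-distortion function. The third requires the main argument.

### 7.1 Fine Scales and Small Rates

**Lemma 5.** $\mathsf S_T\ge w_*/(4L^2)-2/\sqrt T$.

*Proof.* Let $\mathcal A$ attain $w_*$, fix $a_0\in\mathcal A$, and let $\Pi$ project onto $a_0^\perp$. Take $\theta=\Pi g/(4L^2)$. Action $a$ has mean reward $\langle u_a,g\rangle$, where $u_a=\Pi(a-a_0)/(4L^2)$ has norm at most $T^{-1/2}$.

Removing one direction lowers width by at most the diameter. The expected optimal reward is therefore at least $w_*/(4L^2)-T^{-1/2}$. The final posterior mean $m$ of $g$ satisfies $\mathbb E|m|^2\le\sum_t\mathbb E|u_{A_t}|^2\le1$. So any recommendation earns at most $T^{-1/2}$ in expectation. ∎

**Lemma 6.** *If $\gamma(\mathcal X)\ge L^3$, then $\mathsf S_T\ge L^{-3}\sqrt{\gamma(\mathcal X)/T}$.*

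*Proof.* Approximate the optimal design by the uniform law on a list $a_1,\dots,a_N$, and put $M=I+\frac TN\sum a_ia_i^\top$. By Lemma 2(a) and continuity, we can arrange that
$$h:=\operatorname{tr}(I-M^{-1})\ge\frac{\gamma(\mathcal X)}{6\log(eT)}.$$
The matrix with columns $\sqrt{T/N}\,M^{-1/2}a_i$ has operator norm at most one and squared Frobenius norm $h$. Fact 3 and $M^{-1}\preceq I$ yield $n=\lfloor h/4\rfloor$ actions with Gram matrix $\succeq(n/T)I$. Here $\gamma(\mathcal X)/L\le n\le T$.

Take these actions as the menu, and let them be the columns of $B$. Put $\theta=B(B^\top B)^{-1}\xi$, where $\xi\sim N(0,\sigma^2I_n)$ and $\sigma^2=n/(TL^2)$. This prior is dominated, and the mean rewards are the independent variables $\xi_i$.

Given $v=\max_i\xi_i$, the best index is uniform, and the other means are independent normals conditioned to lie below $v$. Let $\xi'$ consist of $n$ such conditioned normals. Raising $\xi'_i$ to $v$ changes the law of the history by a divergence of $N_i(v-\xi'_i)^2/2$, where $N_i$ is the expected number of plays of $i$ under $\xi'$. Apply Pinsker's inequality and average over $i$, using $\sum_iN_i\le T$:
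$$\mathbb P(\hat A=A^*)\le\frac1n+\frac12\sqrt{\frac Tn}\ \mathbb E\max_i(v-\xi'_i)\le\frac1n+\frac{2\sqrt{2\log n}}{L}\le\frac12.$$
The second inequality bounds $\mathbb E\max_i(v-\xi_i')$ by twice the expected range of $\xi$.

Shifting one coordinate of a standard Gaussian vector shows that its largest coordinate exceeds all the others by $x$ with probability
$$\mathbb E\exp\big(-x\max_ig_i-x^2/2\big)\ge\exp\big(-x\sqrt{2\log n}-x^2/2\big).$$
For $x=1/L$ this is at least $3/4$. With probability at least $1/4$, the recommendation thus loses at least $\sigma/L$. The shortfall is at least $\sigma/(4L)$, which gives the claim. ∎

### 7.2 Large Rates With a Fixed Menu

A large packing is not enough to defeat an adaptive agent. The packing may consist of clusters that can be searched one level at a time, as in Example 1. We first pass to a subset in which every such cluster is exponentially rare, and then remove the clusters by random sampling.

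Let $\mathcal X_0$ be a maximal $T^{-1/2}$-separated subset of $\mathcal X$.

**Lemma 7.** *Suppose that $k\ge k_*$, that $r=\mathcal R(k)\ge L^{10}$, and that $\log|\mathcal X_0|\le e^{r/3}$. Then $\mathsf S_T\ge cL^{-5}\sqrt{kr/T}$.*

*Proof.* Put $q=L^{-3}$ and $s=r/L^5\ge L^5$.

**Step 1: A set with no large simple subset.** We claim that there is a nonempty $S_0\subset\mathcal X_0$ such that every subset containing at least a fraction $e^{-r/2}$ of $S_0$ has $\gamma>k/4$.

Otherwise, greedy removal partitions $\mathcal X_0$ into at most $1+e^{r/2}\log|\mathcal X_0|<e^r$ sets with $\gamma\le k/4$. Assign each $a\in\mathcal X$ to the cell of a nearest point $x\in\mathcal X_0$. Since
$$aa^\top\preceq2xx^\top+2(a-x)(a-x)^\top,$$
each enlarged cell has $\gamma\le2(k/4)+2\le k$. This contradicts $\mathcal R(k)=r$.

**Step 2: A stable subset.** Start from $S=S_0$. Whenever some $S'\subset S$ satisfies $|S'|\ge e^{-4s}|S|$ and $\gamma(S')\le(1-q/4)\gamma(S)$, replace $S$ by $S'$.

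During the first $\lceil4L^3\log(eT)\rceil$ replacements, the set retains at least a fraction $e^{-r/2}$ of $S_0$, so its value of $\gamma$ stays above $k/4$. But $\gamma(S_0)\le T$, and that many replacements would push $\gamma$ below one. The process therefore stops at a set $S$ with $\gamma:=\gamma(S)>k/4$.

Let $F$ be the whitening of $S$, and let $u=Fa$ with $a$ uniform on $S$. Then $|u|\le1$. The stopping rule and Lemma 2(c,d) give
$$\mathbb P(|u|_Q^2\ge q)\le e^{-4s}\quad\text{whenever }0\preceq Q\preceq I\text{ and }\operatorname{tr}Q\le q\gamma/4,\tag{4}$$
$$\mathbb P(|u|\le2/L)\le e^{-4s}.\tag{5}$$
Since $q\gamma/4\ge1$, inequality (4) covers projections of rank one.

**Step 3: A random menu.** Put $\sigma^2=q\gamma/(4T)\le q/4$, and take $\theta=\sigma Fg$. Its covariance is $(q/4)M^{-1}\preceq I$. Draw $N=\lceil e^s\rceil$ actions $a_i$ independently and uniformly from $S$, and let $u_i=Fa_i$. Action $i$ has mean reward $\sigma\langle u_i,g\rangle$.

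If the agent plays the indices $i_0,\dots,i_{t-1}$, the posterior covariance of $g$ is $I-Q_t$, where
$$Q_t=I-\Big(I+\sigma^2\sum_{\ell<t}u_{i_\ell}u_{i_\ell}^\top\Big)^{-1},\qquad\operatorname{tr}Q_t\le T\sigma^2=q\gamma/4.$$
We may assume that all $T$ periods are used. Call an index $i$ *examined* if $|u_i|^2_{Q_T}\ge q$. We claim that with positive probability the menu has both of the following properties.

(i) The $u_i$ are at mutual distance at least $1/L$.

(ii) Every sequence of $T$ plays examines at most $2T$ indices.

For (i), apply (5), and apply (4) to the projection onto the line through $u_j$. Outside an event of probability $N^2e^{-4s}$, every $u_j$ has norm above $2/L$, and every other $u_i$ has a component of length less than $\sqrt q\le1/L$ along $u_j$.

For (ii), fix a sequence of indices and condition on the actions it uses. This determines $Q_T$. By (4), the other indices are examined independently, each with probability at most $e^{-4s}$. At least $T$ of them are examined with probability at most $N^Te^{-4sT}$. There are $N^T$ sequences, so (ii) fails with probability at most $(N^2e^{-4s})^T$.

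Since $N^2e^{-4s}<1/2$, we can fix a menu satisfying (i) and (ii).

**Step 4: No policy finds a good action.** By (i) and Fact 1,
$$\mathbb E\max_i\langle u_i,g\rangle\ge c\sqrt s/L.\tag{6}$$

Fix a policy, which may depend on the menu. Let $Z^i_t$ be the posterior mean of $\langle u_i,g\rangle$, and let $V^i_t=|u_i|^2_{Q_t}\le1$. Given the history and the next action, $Z^i_{t+1}-Z^i_t$ is centered Gaussian with variance $V^i_{t+1}-V^i_t\le\sigma^2$. Hence $\exp(\lambda Z^i_t-\lambda^2V^i_t/2)$ is a martingale for every $\lambda$.

Let $\tau_i$ be the first $t\le T$ with $V^i_t\ge q$, and let $\tau_i=\infty$ if there is none. Since $V^i_{\tau_i\wedge T}\le2q$, the variable $Z^i_{\tau_i\wedge T}$ is sub-Gaussian with variance proxy $2q$. Therefore
$$\mathbb E\max_iZ^i_{\tau_i\wedge T}\le\sqrt{4q\log N}.$$

The remainder $D_i=Z^i_T-Z^i_{\tau_i\wedge T}$ vanishes unless $i$ is examined. Optional stopping gives
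$$\mathbb E\big[\mathbf 1\{\tau_i\le T\}e^{\lambda D_i}\big]\le e^{\lambda^2/2}\,\mathbb P(\tau_i\le T).$$
By (ii), these probabilities sum to at most $2T$. It follows that $\mathbb E\exp(\lambda\max_iD_i)\le3Te^{\lambda^2/2}$ for $\lambda>0$, and so $\mathbb E\max_iD_i\le\sqrt{2\log(3T)}$.

The expected reward of the recommendation is thus at most
$$\sigma\,\mathbb E\max_iZ^i_T\le\sigma\Big(\sqrt{4q\log N}+\sqrt{2\log(3T)}\Big)\le C\sigma\sqrt s\,L^{-3/2}.$$
Comparing with (6), the shortfall is at least $c\sigma\sqrt s/(2L)$. Substituting $\sigma^2\ge k/(16L^3T)$ and $s=r/L^5$ completes the proof. ∎

### 7.3 Large Rates With Changing Menus

**Lemma 8.** *If $k\ge k_*$ and $r=\mathcal R^+(k)\ge L^{10}$, then $\mathsf R_T\ge cL^{-4}\sqrt{kr/T}$.*

*Proof.* Put $s=r/L^3$. Call points *$\eta$-separated modulo $U$* if their projections onto $U^\perp$ are at mutual distance at least $\eta$.

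**Step 1: A stable partition.** Start from $\mathcal P=\{\mathcal X\}$. Let $\gamma=\gamma(\Delta\mathcal P)$, and let $F$ be the whitening of $\Delta\mathcal P$. Consider the following property.

(∗) For every subspace $U$ with $\dim U\le\gamma/L^3$, some cell contains at least $e^s$ points whose images under $F$ are $1/L$-separated modulo $U$.

If (∗) fails for some $U$, use a maximal separated set to split each cell into at most $e^s$ pieces whose images have diameter at most $2/L$ modulo $U$. By Lemma 2(d), this multiplies $\gamma$ by at most $1-1/L$. Recompute $F$ and repeat.

During the first $\lfloor L^2\rfloor$ refinements we have $\log|\mathcal P|<r$, and hence $\gamma>k$. But initially $\gamma\le4T$, and that many refinements would push it below one. So we reach a partition that satisfies (∗) and has $\gamma>k$.

**Step 2: Keeping the posterior spread out.** Take the prior $N(0,I)$. Divide time into batches $b=0,1,\dots$ of length $n=\lceil2L^3T/\gamma\rceil\le4L^3T/\gamma$. Every batch that starts before time $T$ has $b\le\gamma/(2L^3)$. All menus in batch $b$ will lie in one cell, with a base point $x_b$. An action played in that batch is then $A_t=x_b+v_t$ with $|Fv_t|\le1$.

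At the start of batch $b$, let $U$ be spanned by $Fx_0,\dots,Fx_{b-1}$ and by the eigenvectors of $\sum_{t<bn}(Fv_t)(Fv_t)^\top$ with eigenvalue above $n$. This matrix has trace at most $bn$, so $\dim U\le2b\le\gamma/L^3$. Choose a set as in (∗), and let $x_b$ be one of its points.

Put $U'=U+\operatorname{span}(Fx_b)$. Along the one possible new direction, the images of the chosen points lie in an interval of length one. Keep those in the most populated subinterval of length $1/(2L)$. This leaves a set $S_b$ of at least $e^s/(3L)$ points whose images are $1/(2L)$-separated modulo $U'$.

Throughout the batch, every unit vector $z\perp U'$ satisfies
$$|Fz|^2_{\Sigma_t^{-1}}=|Fz|^2+\sum_{\ell<t}\langle Fv_\ell,z\rangle^2\le T/\gamma+n+n\le3n.$$
For distinct $a,a'\in S_b$, take $z$ along the projection of $F(a-a')$ onto $U'^\perp$. Cauchy–Schwarz gives
$$|a-a'|_{\Sigma_t}\ge\frac{\langle a-a',Fz\rangle}{\sqrt{3n}}\ge\eta:=\frac1{2L\sqrt{3n}}.$$

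**Step 3: Offering near ties.** In period $t$, offer a largest subset of $S_b$ whose posterior mean rewards lie in an interval of length $\eta$.

Since $\mathbb E|\mu_t|^2\le T$, we have $|\mu_t|\le\sqrt{2T}$ with probability at least $1/2$. On that event, at most $e^L$ such intervals cover all the posterior means, so the menu has at least $e^{s/2}$ actions. By Fact 1, every action in it has conditional regret at least $c\eta\sqrt s-\eta\ge c\eta\sqrt s/2$.

Regret is nonnegative on the complementary event. Finally, $\eta\ge cL^{-5/2}\sqrt{k/T}$, which gives the claim. ∎

### 7.4 Completing the Proofs of Theorems 1 and 2

Consider Theorem 1, and the three terms in Lemma 4. If $L^5/\sqrt T$ is largest, the claimed lower bound is negative. If $w_*$ is largest, Lemma 5 gives it.

Otherwise $\mathsf G_T\le CLE$. Choose $k\in[k_*,4T)$ such that $r=\mathcal R(k)$ satisfies $kr/T\ge E^2/2>0$. Since $r>0$, we have $\gamma(\mathcal X)>k$. If $r<L^{10}$, Lemma 6 gives
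$$\mathsf S_T\ge L^{-8}\sqrt{kr/T}.$$

If $r\ge L^{10}$, we check the last hypothesis of Lemma 7. By (1), $\delta(S)\ge\operatorname{diam}(S)/(3\sqrt T)$ for every $S$, so $\mathsf G_0(\mathcal X)\le3\sqrt T\,\mathsf G_T$. Fact 1 then yields
$$\log|\mathcal X_0|\le CT\,w(\mathcal X)^2\le C'T^2\mathsf G_T^2\le C''T^2L^2r\le e^{r/3}.$$
So Lemma 7 applies. In both cases $\mathsf S_T\ge cL^{-8}E\ge L^{-10}\mathsf G_T$.

The proof of Theorem 2 is the same, with Lemma 8 in place of Lemma 7. Lemmas 5 and 6 remain available because $\mathsf R_T\ge\mathsf S_T$. To apply Lemma 6, note that $\mathcal R^+(k)>0$ implies $k<\gamma(\mathcal X-\mathcal X)\le4\gamma(\mathcal X)$. The last inequality follows from $(a-a')(a-a')^\top\preceq2aa^\top+2a'a'^\top$. ∎

## 8 Closing Remarks

For Gaussian priors, the time needed to find a satisficing action is governed in the worst case by a tradeoff between two quantities: the bits needed to name a set of actions, and the information gain left inside that set. The appropriate target of learning is a nested sequence of such sets. Each commitment gives up a little value and makes the remaining bits cheaper.

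Three questions remain open. First, the theorems take a worst case over menus and dominated priors, and a particular menu with a particular prior can be much easier. Second, for a fixed menu, Corollary 1 leaves a gap in cumulative regret when $\mathsf G_T\ll\mathsf G_T^+$. Third, committing Thompson sampling is simple once its partitions are given, but we have not shown that good partitions can be computed efficiently.

## Appendix A: Proof of Lemma 2

(a) The derivative of the objective at $\pi$, in the direction of the point mass at $z$, is $T|z|^2_{M^{-1}}-\operatorname{tr}(I-M^{-1})$. It is nonpositive by optimality. The other two inequalities follow by applying
$$\frac x{1+x}\le\log(1+x)\le\big(1+\log(1+x)\big)\frac x{1+x}$$
to the eigenvalues $x\in[0,4T]$ of $M-I$.

(b) Take the span of the eigenvectors of $M$ with eigenvalue at least $2$. Its dimension is at most $\gamma/\log2$. The squared distance from $z$ to it is at most $2|z|^2_{M^{-1}}\le2\gamma/T$.

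For the remaining parts, let $\pi'$ be any distribution on $Z'$, and put
$$M'=I+T\sum\pi'(z)zz^\top,\qquad P=\sum\pi'(z)(Fz)(Fz)^\top.$$

(c) Let $B=M^{-1/2}M'M^{-1/2}$. Then $B\succeq\gamma P$, and part (a) gives $\operatorname{tr}(B-I)\le0$. The function $\varphi(x)=x-1-\log x$ satisfies $\varphi(x)\ge\max\{0,x/2-1\}$. Hence
$$\gamma-\log\det M'=-\log\det B\ge\operatorname{tr}\varphi(B)\ge\operatorname{tr}(Q\varphi(B))\ge\tfrac12\operatorname{tr}(QB)-\operatorname{tr}Q\ge\frac{q\gamma}4.$$

(d) Let $M_1=(I+M)/2$. Then $M_1\succeq M/2$ and $M'\preceq M_1+(M'-I)$, so
$$\log\det M'\le\log\det M_1+\log\det(I+2\gamma P).$$
By concavity and part (a), the first term is at most
$$\gamma-\tfrac12\operatorname{tr}(I-M^{-1})\le\gamma-\frac{\gamma}{6\log(eT)}.$$
Let $U$ be the given subspace. We have $P\preceq I$, and the compression of $P$ to $U^\perp$ has trace at most $4/L^2$. By Fischer's determinant inequality and $\gamma\le4T$, the second term is at most
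$$\dim U\cdot\log(1+2\gamma)+8\gamma/L^2\le9\gamma/L^2.$$
For large $L_0$, the two terms sum to at most $(1-1/L)\gamma$. ∎
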